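\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lam}[2]{\lambda^{#1}_{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title[Continuous envy-free allocation beyond consistency]{Continuous envy-free allocation with inconsistent matrices and curved boundaries: exact criteria and a rigidity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calvo, Merch\'an, de Pereda and Rodrigo characterized the envy-free allocations on a simplex for three agents with consistent reciprocal matrices and linear indifference boundaries. We remove the first two restrictions and study how far the third can be relaxed. For $n$ agents, $n$ alternatives, linear boundaries and arbitrary positive reciprocal matrices, an assignment admits a strictly envy-free allocation if and only if it wins all its comparisons in an induced reciprocal matrix on assignments. The strict solution region is empty or a single convex interior region, and it is empty exactly when some interior allocation leaves every agent without a strict favourite. The weak solution set obeys a Hall-type alternative and, when nonempty, is a tropical polytope. We then consider curved boundaries given by level sets of continuous functions, subject to a condition at the boundary of the simplex and a single-intersection condition. For $n\ge4$, the strictly envy-free assignment is unique for all profiles if and only if one homeomorphism of the open simplex makes all the boundaries those of the linear model. For $n=3$ this rigidity fails, and we give the exact criterion in that case too.
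\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ alternatives are to be assigned to $n$ agents and that one unit of money is to be split among the alternatives. The possible splits form the simplex
\[
T=\{x\in\R^n_{\ge0}:x_1+\dots+x_n=1\}.
\]
The money is a benefit in the \emph{incentive model} and a cost, such as a rent, in the \emph{disincentive model}. Calvo, Merch\'an, de Pereda and Rodrigo~\cite{CMPR} describe agent $i$ by a reciprocal matrix, whose entry $\lam{i}{jk}$ is the value of $x_j/x_k$ that makes her indifferent between $j$ and $k$. They assume that $n=3$ and that the matrices are consistent, so that $\lam{i}{jk}=w^i_j/w^i_k$. Their main result \cite[Theorem~4.5]{CMPR} says that an assignment $\pi$ admits a strictly envy-free allocation exactly when it is the only minimizer (for costs, the only maximizer) of
\[
\Phi(\pi)=\prod_i w^i_{\pi(i)} .
\]
It follows that the strict solution region is empty or a single convex region with interior closure. They leave three extensions open: inconsistent matrices, curved indifference boundaries, and more than three agents.

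The third extension, taken alone, is known in another language (see Section~\ref{sec:lit}). The other two leave the classical assignment model. An inconsistent agent has cyclic preferences at some allocations and may have no favourite alternative there, and the score $\Phi$ is not even defined. We replace it by the reciprocal matrix on assignments
\begin{equation}\label{eq:Psi}
\Psi(\pi,\sigma)=\prod_{i=1}^n\lam{i}{\pi(i)\sigma(i)},
\end{equation}
which equals $\Phi(\pi)/\Phi(\sigma)$ under consistency. Our results are the following. The first two concern linear boundaries, any $n\ge2$ and arbitrary positive reciprocal matrices.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item An assignment $\pi$ admits a strictly envy-free allocation if and only if $\Psi(\pi,\sigma)<1$ (for costs, $>1$) for all $\sigma\ne\pi$. Uniqueness, convexity and interiority all survive. The strict region is empty if and only if, at some interior allocation, no agent has a strict favourite (Theorem~\ref{thm:main}).
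\item The weak solution set is empty if and only if a Hall condition with surplus holds at some interior allocation. Otherwise it is a tropical polytope, and every tropical polytope arises up to repetition of coordinates (Propositions~\ref{prop:weak} and~\ref{prop:trop}).
\item Let $n\ge4$ and let each agent have her own family of curved boundaries, satisfying Definition~\ref{def:sep}. Uniqueness of the strictly envy-free assignment holds for all profiles if and only if a single homeomorphism turns all the families into the linear one. It is enough to require uniqueness for the curved analogue of consistent profiles. If the agents share one family, the existence of a weakly envy-free allocation for all such profiles is a further equivalent condition (Theorem~\ref{thm:rigid}).
\item For $n=3$, within the same class, uniqueness holds exactly when the families agree and are transitive. For a shared transitive family, five explicit inequalities decide feasibility, and such a family need not be equivalent to the linear one (Propositions~\ref{prop:cycle} and~\ref{prop:three}, Example~\ref{ex:curved}).
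\end{enumerate}

Thus the two hypotheses on preferences in \cite{CMPR} play very different roles. Uniqueness does not need consistency at all. From four agents on, it does need linearity, up to a change of coordinates. We regard (iii) as the principal contribution. It assumes no smoothness or monotonicity, and it allows the comparison of two alternatives to depend on the money attached to all the others.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} treats the strict region and Section~\ref{sec:deg} the weak set. Section~\ref{sec:curved} deals with curved boundaries, Section~\ref{sec:comp} contains the comparison with \cite{CMPR} and two examples, and Section~\ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

\subsection{Fair division, assignment markets, and tropical geometry}
Su~\cite{Su} obtains envy-free rents from Sperner's lemma, assuming that every agent always has a favourite room. This fails for inconsistent matrices. For consistent ones, logarithms turn the model into the assignment market of Shapley and Shubik~\cite{SS}; see also \cite{ADG}. The $n$-agent version of the criterion in \cite{CMPR} is then the theorem that a max-plus matrix is strongly regular exactly when its optimal assignment is unique~\cite{BH}. We claim no novelty for that case. The passage from cycle inequalities to envy-free payments is also standard~\cite{Aragones}, and our Lemma~\ref{lem:exchange} is a version, without transitivity, of the decomposition lemma behind the lattice theorem of Demange and Gale~\cite{DG}.

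For consistent matrices, our alternative for the strict region reduces to the equivalence of tropical singularity and tropical linear dependence; see \cite{RST} and \cite[Theorem~1.4]{AGG}. Our proof of the general case follows the nonlinear eigenvector method of Akian, Gaubert and Guterman~\cite{AGG}. Tropical polytopes are studied in \cite{DS}. The surplus condition of Proposition~\ref{prop:weak} has the form of Postnikov's dragon marriage condition~\cite{Postnikov}.

\subsection{Pairwise comparisons, popularity, and additive representation}
Reciprocal matrices are familiar from Saaty's work~\cite{Saaty}, and their logarithms are skew-symmetric utilities in the sense of Fishburn~\cite{Fishburn}. Envy-free lotteries for such utilities, without money, are studied in \cite{BBR}. The closest precedent for $\Psi$ is the theory of popular matchings, in which assignments are compared by adding the agents' votes. Proposition~\ref{prop:exist} is a cardinal counterpart of the dual certificates of Kavitha et al.~\cite[Section~3]{KKMSS}, who work with partial orders. Proposition~\ref{prop:LP} adapts the linear program for popular mixed matchings~\cite{KMN} and its use by Brandt and Bullinger~\cite{BB} to find strongly popular ones.

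The last step of the rigidity theorem builds a group from a closure condition and applies H\"older's theorem. This is the classical method for the generalized associativity equation~\cite{Aczel} and in additive conjoint measurement~\cite{KLST}, where the Thomsen condition of Example~\ref{ex:curved} also appears. What we add is that the closure condition is forced by uniqueness, or by existence, of envy-free assignments. We know of no earlier theorem of this kind.

\section{Model formulation}\label{sec:model}

\subsection{Reciprocal thresholds and favourites}
Agents and alternatives are both indexed by $[n]=\{1,\dots,n\}$, with $n\ge2$. Let $X$ be the set of points of $T$ with all coordinates positive. To \emph{normalize} a nonzero nonnegative vector is to divide it by the sum of its coordinates.

A \emph{profile} consists of positive matrices $M_i=(\lam{i}{jk})$, $i\in[n]$, with $\lam{i}{jk}\lam{i}{kj}=1$; in particular $\lam{i}{jj}=1$. The matrix $M_i$ is \emph{consistent} if $\lam{i}{jk}\lam{i}{kl}=\lam{i}{jl}$ for all $j,k,l$, that is, if $\lam{i}{jk}=w^i_j/w^i_k$ for a positive \emph{priority vector} $w^i$.

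Agent $i$ weakly prefers $j$ to $k$ at $x$ if $x_j\ge\lam{i}{jk}x_k$ in the incentive model (sign $+$), and if $x_j\le\lam{i}{jk}x_k$ in the disincentive model (sign $-$). Strict preference means strict inequality. An alternative is a \emph{favourite} if she weakly prefers it to all the others, and a \emph{strict favourite} if she strictly prefers it to all the others. Her set of favourites $D_i(x)$ may be empty. By reciprocity she has at most one strict favourite.

\subsection{Solution components}
\begin{definition}
An \emph{assignment} is a bijection $\pi$ from agents to alternatives. The \emph{strict component} $\Sp^\pm_\pi$ is the set of $x\in T$ at which $\pi(i)$ is a strict favourite of $i$ for every $i$. The \emph{weak component} $\Ex^\pm_\pi$ is the set of $x\in T$ with $\pi(i)\in D_i(x)$ for every $i$. Their unions over $\pi$ are the \emph{strict solution region} $\Sp^\pm$ and the \emph{weak solution set} $\Ex^\pm$.
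\end{definition}

\begin{lemma}\label{lem:dual}
Each $\Ex^\pm_\pi$ is a compact convex subset of $X$. The homeomorphism of $X$ that sends $x$ to the normalization of $(1/x_1,\dots,1/x_n)$ carries the disincentive preferences of a profile to the incentive preferences of the transposed profile.
\end{lemma}

\begin{proof}
The set $\Ex^\pm_\pi$ is cut out of $T$ by weak linear inequalities. These bound each coordinate by a positive multiple of each other one, so if one coordinate vanished, all would. For the second statement, $x_j\le\lam{i}{jk}x_k$ is equivalent to $1/x_j\ge\lam{i}{kj}/x_k$.
\end{proof}

Transposition replaces $\Psi$ by $1/\Psi$. It therefore suffices to give the proofs of Sections~\ref{sec:main} and~\ref{sec:deg} in the incentive model, and we drop the sign in them.

\section{Exact characterization of the strict solution region}\label{sec:main}

\subsection{Existence of a solution component}
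\begin{proposition}\label{prop:exist}
We have $\Sp^+_\pi\ne\emptyset$ if and only if $\Psi(\pi,\sigma)<1$ for all $\sigma\ne\pi$, and $\Ex^+_\pi\ne\emptyset$ if and only if $\Psi(\pi,\sigma)\le1$ for all $\sigma$. In the disincentive model the inequalities are reversed.
\end{proposition}

\begin{proof}
For necessity, multiply the inequalities $x_{\pi(i)}\ge\lam{i}{\pi(i)\sigma(i)}x_{\sigma(i)}$ over $i$ and cancel $\prod_jx_j>0$. If $x\in\Sp_\pi$ and $\sigma\neq\pi$, at least one of them is strict.

For sufficiency, give the arc $j\to k$ of the complete loopless digraph on the alternatives the weight $a_{jk}=\lam{\pi^{-1}(j)}{jk}$. The product of the weights on a simple cycle is $\Psi(\pi,\sigma)$, where $\sigma$ moves the holder of each alternative of the cycle to the next one. Put $\theta=1$ in the weak case. In the strict case take $\theta>1$ so close to $1$ that, for the weights $\theta a_{jk}$, every simple cycle still has product at most $1$. For these weights let $x_j$ be the largest product along a walk starting at $j$, the empty walk having product $1$. The maximum exists, since deleting a cycle from a walk does not decrease its product. Then $x_j\ge\theta a_{jk}x_k$ for $j\ne k$, and the normalization of $x$ is the required point.
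\end{proof}

\subsection{Uniqueness of the solution region}
\begin{lemma}\label{lem:exchange}
Let $x\in\Ex^+_\pi$ and $y\in\Ex^+_\sigma$. For every agent $i$ we have $y_{\pi(i)}/x_{\pi(i)}=y_{\sigma(i)}/x_{\sigma(i)}$, and $i$ is indifferent between $\pi(i)$ and $\sigma(i)$ at $x$.
\end{lemma}

\begin{proof}
By reciprocity,
\[
\frac{x_{\pi(i)}}{x_{\sigma(i)}}\ \ge\ \lam{i}{\pi(i)\sigma(i)}\ \ge\ \frac{y_{\pi(i)}}{y_{\sigma(i)}}\qquad(i\in[n]).
\]
The product over $i$ of either outer term is $1$, so equality holds throughout.
\end{proof}

\begin{proposition}\label{prop:unique}
If $\Sp^\pm_\pi\ne\emptyset$, then $\Ex^\pm_\sigma=\emptyset$ for all $\sigma\ne\pi$, and $\Ex^\pm$ is the closure of $\Sp^\pm_\pi$.
\end{proposition}

\begin{proof}
Take $x\in\Sp_\pi$. No agent is indifferent at $x$ between her own alternative and another, so Lemma~\ref{lem:exchange} gives the first claim. If $y\in\Ex_\pi$, then $tx+(1-t)y\in\Sp_\pi$ for $0<t\le1$, which gives the second.
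\end{proof}

\subsection{A criterion free of assignments}
The next result relates emptiness of the strict region to the gaps between the preference regions of the individual agents.

\begin{proposition}\label{prop:alt}
In either model, $\Sp^\pm=\emptyset$ if and only if there is $x\in X$ at which no agent has a strict favourite.
\end{proposition}

\begin{proof}
Let $y\in\Sp_\pi$ and $x\in X$. Choose $j$ maximizing $x_j/y_j$ and put $i=\pi^{-1}(j)$. Then $x_j/x_k\ge y_j/y_k>\lam{i}{jk}$ for $k\ne j$, so $i$ has a strict favourite at $x$.

Conversely, define a continuous map $f$ on $T$ by
\[
f_j(x)=\min_{i}\max_{k\ne j}\lam{i}{jk}x_k .
\]
Alternative $j$ is somebody's strict favourite exactly when $x_j>f_j(x)$. Also, $f_j(x)>0$ whenever $x_j<1$, so $f(x)$ can be normalized. Brouwer's theorem gives $x\in T$ and $\rho>0$ with $f(x)=\rho x$, and $x\in X$ because $x_j=0$ implies $f_j(x)>0$. If $\rho<1$, all $n$ alternatives are strict favourites, necessarily of different agents, and $x\in\Sp$. So if $\Sp=\emptyset$, then $\rho\ge1$ and nobody has a strict favourite at $x$.
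\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ agents have arbitrary positive reciprocal matrices. For every assignment $\pi$,
\[
\Sp^+_\pi\ne\emptyset\iff\max_{\sigma\ne\pi}\Psi(\pi,\sigma)<1,\qquad
\Sp^-_\pi\ne\emptyset\iff\min_{\sigma\ne\pi}\Psi(\pi,\sigma)>1 .
\]
In either model, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The strict solution region is a single nonempty convex component. Its closure is the whole weak solution set and lies in $X$.
\item At some point of $X$ no agent has a strict favourite.
\end{enumerate}
In case \textup{(b)} the strict solution region is empty.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:exist}, \ref{prop:unique} and~\ref{prop:alt} with Lemma~\ref{lem:dual}. A strict component is convex because it is defined by linear inequalities.
\end{proof}

\subsection{Finding the assignment}
The $n!$ assignments need not be enumerated. The method is that of \cite{KMN,BB}.

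\begin{proposition}\label{prop:LP}
For rational matrices one can decide in polynomial time whether $\Sp^\pm\ne\emptyset$ and, if so, find its assignment.
\end{proposition}

\begin{proof}
Let $N$ bound all numerators and denominators. Then $\Psi(\sigma,\pi)>1$ implies $\log\Psi(\sigma,\pi)\ge N^{-n}$. Compute rationals $\ell^i_{jk}=-\ell^i_{kj}$ within $N^{-n}/(2n)$ of $\log\lam{i}{jk}$. The form $\beta(P,Q)=\sum_{i,j,k}P_{ij}\ell^i_{jk}Q_{ik}$ on doubly stochastic matrices is skew-symmetric, so by the minimax theorem some $P$ has $\beta(P,Q)\le0$ for all $Q$. By duality for the assignment problem, such a $P$ is found by solving, in $P,a,b$, the linear system
\[
P\text{ doubly stochastic},\qquad \sum_jP_{ij}\ell^i_{jk}\le a_i+b_k\ \ (i,k\in[n]),\qquad\sum_ia_i+\sum_kb_k\le0 .
\]
Identify assignments with permutation matrices. If $\Sp_\pi\ne\emptyset$, then $\beta(\sigma,\pi)>0$ for all $\sigma\ne\pi$. As $P$ is a convex combination of assignments and $\beta(P,\pi)\le0$, we get $P=\pi$. It remains to test whether $P$ is an assignment whose digraph, from the proof of Proposition~\ref{prop:exist}, has all closed walks with $2$ to $n$ arcs of product less than $1$. Dynamic programming does this in exact arithmetic.
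\end{proof}

\section{Degenerate configurations}\label{sec:deg}

For consistent matrices the weak solution set is nonempty, by Proposition~\ref{prop:exist}. It is also convex, since Lemma~\ref{lem:exchange} and transitivity show that all nonempty weak components coincide. Both properties can fail in general. We determine what replaces them.

\begin{proposition}\label{prop:weak}
In either model, $\Ex^\pm=\emptyset$ if and only if there is $x\in X$ such that
\begin{equation}\label{eq:Hall}
\Bigl|\bigcup_{i\in I}D_i(x)\Bigr|>|I|\quad\text{for every nonempty }I\subseteq\{i:D_i(x)\ne\emptyset\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $y\in\Ex_\pi$ and $x\in X$. Let $Z$ be the set of $j$ maximizing $x_j/y_j$, and put $I=\pi^{-1}(Z)$. For $i\in I$ and $j=\pi(i)$ we have $x_j/x_k\ge y_j/y_k\ge\lam{i}{jk}$, and the first inequality is strict for $k\notin Z$. Hence $j\in D_i(x)\subseteq Z$, and \eqref{eq:Hall} fails.

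For the converse, put
\[
c_{ij}(x)=\frac{x_j}{\max_{k\in[n]}\lam{i}{jk}x_k}\in[0,1]\qquad(x\in T).
\]
This function is continuous. It equals $0$ exactly when $x_j=0$, and $1$ exactly when $j\in D_i(x)$. For $(x,p_1,\dots,p_n)\in T^{n+1}$ let $r_j=\sum_ip_{ij}c_{ij}(x)$. Associate with this point all $(x',p'_1,\dots,p'_n)\in T^{n+1}$ such that $x'$ is supported on the indices minimizing $r_j$ and each $p'_i$ on those maximizing $c_{ij}(x)$. The correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point,
\begin{equation}\label{eq:sum}
0<\sum_jr_j=\sum_i\max_jc_{ij}(x)\le n .
\end{equation}
Let $\rho=\min_jr_j$. We have $r_j=\rho$ if $x_j>0$, and $r_j=0$ if $x_j=0$. A zero coordinate would thus make every $r_j$ vanish. Hence $x\in X$ and $r_j=\rho$ for all $j$.

Suppose that \eqref{eq:Hall} fails at $x$ for a set $I$, and let $Z=\bigcup_{i\in I}D_i(x)$. Each $i\in I$ contributes $1$ to $\sum_{j\in Z}r_j$, so $\rho|Z|\ge|I|\ge|Z|>0$. By \eqref{eq:sum}, $\rho=1$ and $\max_jc_{ij}(x)=1$ for every $i$. Therefore $(p_{ij})$ is doubly stochastic, and $p_{ij}>0$ implies $j\in D_i(x)$. By Birkhoff's theorem its support contains an assignment, so $x\in\Ex$.
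\end{proof}

For positive vectors $v^1,\dots,v^r\in\R^d$, write
\[
K(v^1,\dots,v^r)=\bigl\{\min_{s}c_sv^s: c_1,\dots,c_r>0\bigr\},
\]
the minimum being coordinatewise. The normalized points of such a cone form a \emph{tropical polytope}, in multiplicative notation.

\begin{proposition}\label{prop:trop}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\Ex^+\ne\emptyset$, then $\Ex^+$ is a tropical polytope and is contractible.
\item Let $v^1,\dots,v^r\in\R^d_{>0}$, with $r\ge3$ and repetitions allowed. There is a profile with $n=dr$ for which $\Ex^+$ is obtained from $K(v^1,\dots,v^r)$ by repeating each coordinate $r$ times and normalizing.
\end{enumerate}
The same holds for $\Ex^-$ with maxima in place of minima.
\end{proposition}

\begin{proof}
(i) Let $C_\pi$ be the set of positive multiples of points of $\Ex_\pi$, and $C=\bigcup_\pi C_\pi$. Given $x\in C_\pi$ and $y\in C_\sigma$, let $J=\{j:x_j\le y_j\}$. Lemma~\ref{lem:exchange} gives $\pi^{-1}(J)=\sigma^{-1}(J)$. So there is an assignment $\tau$ equal to $\pi$ on these agents and to $\sigma$ on the rest. In passing from $x$ to $\min(x,y)$, the coordinates in $J$ are unchanged and no coordinate grows. The same is true of $y$ and the coordinates outside $J$. Thus $\min(x,y)\in C_\tau$.

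If $C_\pi\ne\emptyset$, the set $\{x\in C_\pi:x_j=1\}$ is compact and closed under coordinatewise maxima, so it has a greatest element $v^{\pi,j}$. Any $x\in C_\pi$ satisfies $x\le x_jv^{\pi,j}$, with equality in coordinate $j$. Hence $x=\min_jx_jv^{\pi,j}$, and the vectors $v^{\pi,j}$ generate $C$. Finally, fix $v\in\Ex$ and $0<t_0<t_1$ with $t_0v\le x\le t_1v$ for all $x\in\Ex$. Normalizing $\min(x,tv)$, as $t$ goes from $t_1$ to $t_0$, contracts $\Ex$ to $v$.

(ii) A positive vector $z$ lies in $K(v^1,\dots,v^r)$ if and only if
\begin{equation}\label{eq:hull}
\text{for each $a\in[d]$ there is $s$ with }z_a/z_b\ge v^s_a/v^s_b\text{ for all }b\in[d].
\end{equation}
For necessity take the $s$ attaining the minimum in coordinate $a$; for sufficiency take $c_s=\max_bz_b/v^s_b$.

Index the alternatives by pairs $(a,s)$, with $a\in[d]$ the \emph{block} and $s$ taken modulo $r$. Give each block $r$ native agents, one of whom is its leader. For a native of $a$, and all $b\ne a$, $s$ and $t$, set
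\[
\lambda_{(b,t),(b,t+1)}=2,\qquad
\lambda_{(a,s),(b,t)}=\begin{cases}v^s_a/v^s_b&\text{for the leader},\\ \min_{s'}v^{s'}_a/v^{s'}_b&\text{for the others}.\end{cases}
\]
Since $r\ge3$, this is compatible with reciprocity. Entries not determined by it are set to $1$.

Let $x\in\Ex_\pi$. An alternative $(b,t)$ with least coordinate in its block violates $x_{b,t}\ge2x_{b,t+1}$, so it goes to a native of $b$. Her inequalities force $x$ to have a constant value $z_b$ on the block. Then every alternative goes to a native, and the leaders' inequalities give \eqref{eq:hull}. Conversely, given \eqref{eq:hull}, assign the indicated $(a,s)$ to the leader of $a$ and the rest of the block to the other natives. All their inequalities hold.
\end{proof}

For instance, $(1,1,1)$ and $(1,2,4)$ generate a broken line with its corner at the normalization of $(1,2,2)$. So $\Ex^+$ need not be convex.

\section{Curved indifference boundaries}\label{sec:curved}

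\subsection{Separator systems}
Throughout this section $n\ge3$. We keep the reciprocal matrices and replace the ratios $x_j/x_k$ by general functions.

\begin{definition}\label{def:sep}
A \emph{separator system} is a family $h$ of continuous functions $h_{jk}:X\to(0,\infty)$, $j,k\in[n]$, such that:
\begin{enumerate}[label=(H\arabic*)]
\item $h_{jk}h_{kj}=1$;
\item $h_{jk}(x)\to0$ whenever $x$ tends to a point $z\in T$ with $z_j=0<z_k$;
\item for each $j$, the row map $R_j=(h_{jk})_{k\ne j}$ is injective on $X$.
\end{enumerate}
\end{definition}

The level sets of $h_{jk}$, $j\ne k$, are the possible indifference boundaries between $j$ and $k$. Condition (H2) is a Sperner-type boundary condition. Condition (H3) says that the $n-1$ boundaries separating one alternative from the others meet in at most one point.

Fix a system $h^i$ for each agent. Given a profile, agent $i$ now weakly prefers $j$ to $k$ at $x\in X$ if $h^i_{jk}(x)\ge\lam{i}{jk}$ in the incentive model, and if $h^i_{jk}(x)\le\lam{i}{jk}$ in the disincentive model. Favourites and solution components are defined as before, inside $X$. The profile is \emph{centred} if each agent has an indifference centre, that is, a point $p^i\in X$ with $M_i=h^i(p^i)$. For $h_{jk}=x_j/x_k$, centred means consistent.

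Given $x,y\in X$, write $j\succeq_{x,y}k$ if $h_{jk}(x)\ge h_{jk}(y)$. This relation is complete by (H1), and $\succ_{x,y}$ denotes its strict part. We call $h$ \emph{transitive} if $\succeq_{x,y}$ is transitive for all $x,y$. Several systems \emph{agree} if they define the same relations.

\begin{lemma}\label{lem:rows}
Let $h$ be a separator system.
\begin{enumerate}[label=(\roman*)]
\item Each $R_j$ is a homeomorphism of $X$ onto $(0,\infty)^{n-1}$.
\item Given $j\ne k$ and $t,L>0$, there is $p\in X$ with $h_{jk}(p)=t$ and $h_{jl}(p),h_{kl}(p)<1/L$ for all $l\notin\{j,k\}$. The same holds with $>L$ in place of $<1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By invariance of domain, $R_j$ is a homeomorphism onto an open set. If $x$ tends to $z\in T\setminus X$, there is $k$ such that exactly one of $z_j,z_k$ is zero, so $h_{jk}(x)$ tends to $0$ or $\infty$. Since $T$ is compact, the image is therefore also closed in the connected space $(0,\infty)^{n-1}$.

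(ii) For $0<\delta<1$, consider the open segment on which $p_j+p_k=\delta$ and all other coordinates equal $(1-\delta)/(n-2)$. The function $h_{jk}$ tends to $0$ and $\infty$ at its two ends, so it equals $t$ at some point $p^\delta$. As $\delta\to0$, (H2) gives $h_{jl}(p^\delta),h_{kl}(p^\delta)\to0$. Along a suitable sequence $\delta\to1$, the points $p^\delta$ converge to some $z$ with $z_j+z_k=1$. Both $z_j$ and $z_k$ are positive, because $h_{jk}(p^\delta)=t$. Hence $h_{jl}(p^\delta),h_{kl}(p^\delta)\to\infty$.
\end{proof}

\subsection{Uniqueness, existence, and transitivity}
\begin{proposition}\label{prop:cycle}
In either model, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item every profile has at most one nonempty strict component;
\item every centred profile has at most one nonempty strict component;
\item the systems $h^1,\dots,h^n$ agree and are transitive.
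\end{enumerate}
\end{proposition}

\begin{proof}
Assume (c), and let $x\in\Sp^+_\pi$ and $y\in\Sp^+_\sigma$. If $j=\pi(i)$ differs from $k=\sigma(i)$, then $h^i_{jk}(x)>\lam{i}{jk}>h^i_{jk}(y)$, so $j\succ_{x,y}k$. A nontrivial cycle of $\sigma\pi^{-1}$ would contradict transitivity, so $\sigma=\pi$. In the disincentive model the inequalities are reversed and the conclusion is the same. This proves (a), which implies (b).

Assume (b). We claim that there are no $x,y\in X$, distinct agents $i_1,\dots,i_m$ and distinct alternatives $j_1,\dots,j_m$, with $m\ge2$ and $j_{m+1}=j_1$, such that
\begin{equation}\label{eq:cycle}
h^{i_s}_{j_sj_{s+1}}(x)>h^{i_s}_{j_sj_{s+1}}(y)\qquad(s=1,\dots,m).
\end{equation}
Suppose there are. Take $L$ larger than all entries of all $h^i(x)$ and $h^i(y)$; these entries then also exceed $1/L$. Lemma~\ref{lem:rows}(ii) provides a centre for $i_s$ such that her threshold for $(j_s,j_{s+1})$ lies strictly between the two sides of \eqref{eq:cycle}, and she strictly prefers both $j_s$ and $j_{s+1}$ to every other alternative at $x$ and at $y$. In the incentive model her strict favourite is $j_s$ at $x$ and $j_{s+1}$ at $y$; in the disincentive model it is the other way round. Match the remaining agents with the remaining alternatives. By Lemma~\ref{lem:rows}(i), each can be centred so that her alternative is her strict favourite at both points. Then $x$ and $y$ lie in different strict components, contradicting (b).

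If the systems did not agree, there would be $i\ne i'$, $j\ne k$ and $x,y$ with $h^i_{jk}(x)>h^i_{jk}(y)$ and $h^{i'}_{kj}(x)\ge h^{i'}_{kj}(y)$. By Lemma~\ref{lem:rows}(i), a small move of $x$ makes the second inequality strict and preserves the first. This is \eqref{eq:cycle} with $m=2$.

If transitivity failed, there would be distinct $j,k,l$ with $j\succeq_{x,y}k\succeq_{x,y}l\succ_{x,y}j$. Using $R_k$ as coordinates, move $x$ slightly so that $h_{jk}$ and $h_{kl}$ both increase. All three relations are then strict, which is \eqref{eq:cycle} with $m=3$.
\end{proof}

\begin{proposition}\label{prop:existtrans}
Suppose that all agents use the same system $h$ and that, in one of the two models, every centred profile has a nonempty weak solution set. Then $h$ is transitive.
\end{proposition}

\begin{proof}
We use only (H1) and Lemma~\ref{lem:rows}(i). Both survive the replacement of $h_{jk}$ by $h_{kj}$, which exchanges the models, so we may take the incentive model.

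\emph{Step 1. Each relation $\succeq_{x,y}$ has a greatest element.} Centre agent $1$ at $y$ and all others at $x$. Take $z\in\Ex^+_\pi$ for some $\pi$, and let $r=\pi(1)$. For $k\ne r$, the holder of $k$ gives $h_{kr}(z)\ge h_{kr}(x)$. Together with the inequality of agent $1$, this yields $h_{rk}(x)\ge h_{rk}(z)\ge h_{rk}(y)$.

\emph{Step 2. Let $j\ne k$. If $j\succeq_{x,y}k$ and $k\succeq_{x,y}m$ for all $m\notin\{j,k\}$, then $j$ is a greatest element.} If all these relations are strict, no element other than $j$ can be greatest, and Step 1 applies. In general, use the coordinates $R_k$ to approximate $x$ by points at which they are strict, and pass to the limit.

\emph{Step 3.} Let $j\succeq_{x,y}k\succeq_{x,y}l$, with $j,k,l$ distinct. Define $x'\in X$ by
\[
h_{kj}(x')=h_{kj}(x),\qquad h_{kl}(x')=h_{kl}(x),\qquad h_{km}(x')=\max\{h_{km}(x),h_{km}(y)\}
\]
for $m\notin\{j,k,l\}$. By Step 2, $j$ is greatest for $\succeq_{x',y}$, so $h_{jl}(x')\ge h_{jl}(y)$. By Step 2 with $l$ in place of $j$, the element $l$ is greatest for $\succeq_{x',x}$, so $h_{jl}(x)\ge h_{jl}(x')$. Hence $j\succeq_{x,y}l$.
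\end{proof}

\subsection{Rigidity for four or more agents}
We use H\"older's theorem: a group with a total order that is invariant under left and right multiplication and is Archimedean admits a strictly increasing homomorphism into $(\R,+)$. See \cite[Chapter~2]{KLST}.

\begin{proposition}\label{prop:straight}
Let $n\ge4$ and let $h$ be a transitive separator system. There are a homeomorphism $u:X\to X$ and increasing bijections $\psi_{jk}$ of $(0,\infty)$ such that $h_{jk}=\psi_{jk}(u_j/u_k)$ for all $j\ne k$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rows}(i), the functions $t_j=\log h_{jn}$, $j<n$, identify $X$ with $\R^{n-1}$. The indices $j,k,l$ below are distinct and smaller than $n$.

\emph{Step 1. Level sets are graphs.} Apply transitivity to $j,n,k$. It shows that $h_{jk}$ depends only on $(t_j,t_k)$, and that it is strictly increasing in $t_j$ and strictly decreasing in $t_k$. Since $R_j$ is onto, $h_{jk}$ takes every positive value when $t_j$ is fixed. Since $R_k$ is onto, the same holds when $t_k$ is fixed. So each level set has the form $t_j=g(t_k)$, with $g$ an increasing bijection, hence a homeomorphism, of $\R$. Let $G_{jk}$ be the set of these maps. Exactly one of their graphs passes through each point of $\R^2$, and $G_{kj}=G_{jk}^{-1}$.

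Let $g\in G_{jk}$ and $g'\in G_{kl}$. On the set where $t_k=g'(t_l)$ and $t_j=g(t_k)$, both $h_{jk}$ and $h_{kl}$ are constant. By transitivity so is $h_{jl}$. Thus
\begin{equation}\label{eq:comp}
G_{jk}\circ G_{kl}\subseteq G_{jl}.
\end{equation}

\emph{Step 2. The graphs form a group.} Let $e_1$ be the identity and choose $e_j\in G_{1j}$ for $1<j<n$. Pass to the coordinates $s_j=e_j(t_j)$. This replaces $G_{jk}$ by $e_jG_{jk}e_k^{-1}$ and preserves the conclusions of Step 1. Now the identity belongs to every $G_{1j}$ and $G_{j1}$, hence by \eqref{eq:comp} to every $G_{jk}$. Then \eqref{eq:comp} gives $G_{jk}\subseteq G_{jl}$ and $G_{kl}\subseteq G_{jl}$, and by symmetry these are equalities. Since $n-1\ge3$, any two ordered pairs of distinct indices are linked by changes of one index at a time. So all the sets $G_{jk}$ equal one set $G$. It is closed under composition and inversion, and it acts simply transitively on $\R$.

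\emph{Step 3. The group consists of translations.} Order $G$ by $g<g'$ if $g(0)<g'(0)$. Distinct graphs are disjoint, so this means $g<g'$ pointwise, and the order is invariant on both sides. If $g(0)>0$, then $g^m(0)\to\infty$, since a finite limit would be a fixed point. So the order is Archimedean. Let $\chi:G\to\R$ be given by H\"older's theorem, and define $\phi:\R\to\R$ by $\phi(g(0))=\chi(g)$. The map $\phi$ is strictly increasing. Its image is an uncountable subgroup of $\R$ and hence dense, so $\phi$ has no jumps and is a homeomorphism of $\R$. Writing $s=g'(0)$, we find
\[
\phi(g(s))=\chi(g)+\phi(s)\qquad(g\in G,\ s\in\R).
\]

Let $u(x)$ be the normalization of $(e^{\phi(s_1)},\dots,e^{\phi(s_{n-1})},1)$. This is a homeomorphism of $X$. The level set $s_j=g(s_k)$ is the set $u_j/u_k=e^{\chi(g)}$. Thus $h_{jk}$ and $u_j/u_k$ have the same level sets, and for fixed $s_k$ both increase from $0$ to $\infty$ with $s_j$. This gives $\psi_{jk}$. Finally, $h_{jn}=e^{t_j}$ is an increasing bijective function of $u_j/u_n$, and (H1) takes care of $h_{nj}$.
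\end{proof}

\begin{theorem}\label{thm:rigid}
Let $n\ge4$ and let $h^1,\dots,h^n$ be separator systems. In either model, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item every profile has at most one nonempty strict component;
\item every centred profile has at most one nonempty strict component;
\item there are a homeomorphism $u:X\to X$ and increasing bijections $\psi^i_{jk}$ of $(0,\infty)$ with
\[
h^i_{jk}(x)=\psi^i_{jk}\bigl(u_j(x)/u_k(x)\bigr)\qquad(i\in[n],\ j\ne k,\ x\in X).
\]
\end{enumerate}
If $h^1=\dots=h^n$, they are also equivalent to:
\begin{enumerate}[label=(\alph*),start=4]
\item every centred profile has a nonempty weak solution set.
\end{enumerate}
Under \textup{(c)}, the map $u$ carries every solution component onto the corresponding component of the linear model with thresholds $\mu^i_{jk}=(\psi^i_{jk})^{-1}(\lam{i}{jk})$. In the coordinates $u$, the solution sets are therefore described by Theorem~\ref{thm:main} and Section~\ref{sec:deg}.
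\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cycle}, (a) and (b) both say that the systems agree and are transitive. This clearly follows from (c). Conversely, if it holds, Proposition~\ref{prop:straight} applies to $h^1$. For $j\ne k$, the functions $h^i_{jk}$ and $h^1_{jk}$ are onto $(0,\infty)$ and order $X$ in the same way, so they differ by an increasing bijection. This gives (c).

Under (c), condition (H1) gives $\psi^i_{kj}(1/t)=1/\psi^i_{jk}(t)$, so the matrices $\mu^i$, with unit diagonal, are reciprocal. The inequality $h^i_{jk}\ge\lam{i}{jk}$ is equivalent to $u_j\ge\mu^i_{jk}u_k$, which proves the last assertion. For a centred profile, $\mu^i_{jk}=u_j(p^i)/u_k(p^i)$ is consistent. An optimizer of $\Phi$ then has a nonempty weak component by Proposition~\ref{prop:exist}, so (d) holds. For a shared system, (d) implies (c) by Propositions~\ref{prop:existtrans} and~\ref{prop:straight}.
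\end{proof}

When two alternatives are compared through their own coordinates alone, the homeomorphism merely rescales the money attached to each alternative.

\begin{corollary}
Assume that $n\ge4$, that condition \textup{(b)} of Theorem~\ref{thm:rigid} holds, and that each $h^i_{jk}$ depends only on $(x_j,x_k)$. Then there are functions $\varphi_j:(0,1)\to(0,\infty)$, common to all agents, such that every indifference boundary between $j$ and $k$ has the form $\varphi_j(x_j)=\mu\,\varphi_k(x_k)$ with $\mu>0$.
\end{corollary}

\begin{proof}
Write $\log(u_j/u_k)=f_{jk}(x_j,x_k)$. Since $n\ge4$, for distinct $j,k,l$ we have $f_{jk}(a,b)=f_{jl}(a,c)-f_{kl}(b,c)$ for all positive $a,b,c$ with $a+b+c<1$. Hence
\[
f_{jk}(a,b)-f_{jk}(a',b)=f_{jl}(a,c)-f_{jl}(a',c)
\]
for all small $c$. Any two choices of $k$ leave a common $l$, so this difference is independent of $k$ and $b$. It thus equals $g_j(a)-g_j(a')$ for some function $g_j$. Then $f_{jn}(a,b)-g_j(a)+g_n(b)$ depends on neither variable and is a constant $c_j$. Take $\varphi_j=\exp(g_j+c_j)$, with $c_n=0$.
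\end{proof}

\subsection{Three agents}
Let $n=3$ and let all agents use a transitive system $h$. By Proposition~\ref{prop:cycle}, this covers every case in which uniqueness holds, up to a relabelling of the thresholds. As $(h_{12},h_{23})$ are coordinates on $X$, we can write $h_{13}=h_{12}*h_{23}$ for a continuous operation $*$ on $(0,\infty)$. By transitivity it is strictly increasing in each argument. The five inequalities of \cite[Proposition~4.1]{CMPR} remain valid with $*$ in place of multiplication.

\begin{proposition}\label{prop:three}
In this setting, let $\pi$ give the alternatives $1,2,3$ to the agents $a,b,c$. For any profile, $\Sp^+_\pi\ne\emptyset$ if and only if
\[
\lam{a}{12}<\lam{b}{12},\quad\lam{b}{23}<\lam{c}{23},\quad\lam{a}{13}<\lam{c}{13},\quad
\lam{a}{12}*\lam{b}{23}<\lam{c}{13},\quad\lam{a}{13}<\lam{b}{12}*\lam{c}{23}.
\]
For $\Sp^-_\pi$ all five inequalities are reversed.
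\end{proposition}

\begin{proof}
The component is given by $h_{12}\in(\lam{a}{12},\lam{b}{12})$, $h_{23}\in(\lam{b}{23},\lam{c}{23})$ and $h_{13}\in(\lam{a}{13},\lam{c}{13})$. The first three inequalities say that these intervals are nonempty. The operation $*$ then maps the product of the first two onto $(\lam{a}{12}*\lam{b}{23},\ \lam{b}{12}*\lam{c}{23})$, and the last two inequalities say that this interval meets the third. In the disincentive model the ends of each interval are exchanged.
\end{proof}

\section{Comparison with the consistent linear model and worked examples}\label{sec:comp}

\subsection{What consistency is needed for}
Return to linear boundaries. For $n=3$ and consistent matrices, Theorem~\ref{thm:main} gives back the main theorem of \cite{CMPR}. One might hope to treat an inconsistent matrix by extracting a priority vector from it and using $\Phi$. No way of doing so is valid.

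\begin{proposition}
In the incentive model, let $M_1$ be any inconsistent reciprocal matrix.
\begin{enumerate}[label=(\roman*)]
\item There are consistent $M_2,\dots,M_n$ for which $\Ex^+=\emptyset$.
\item For every positive vector $w^1$, there are consistent $M_2,\dots,M_n$ and an assignment $\pi$ such that $\Sp^+_\pi\ne\emptyset$ but $\pi$ does not minimize $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There are distinct $j,k,l$ with $\lam{1}{jk}\lam{1}{kl}\lam{1}{lj}=\theta^3>1$. Choose $x\in X$ with $x_j/x_k=\lam{1}{jk}/\theta$, $x_k/x_l=\lam{1}{kl}/\theta$, $x_l/x_j=\lam{1}{lj}/\theta$, and all other coordinates very small. Then $D_1(x)=\emptyset$. Give the other $n-1$ agents the priority vector $x$. They have $D_i(x)=[n]$, so \eqref{eq:Hall} holds.

(ii) Since $M_1\ne(w^1_j/w^1_k)$, reciprocity gives $j,k$ with $\lam{1}{jk}<w^1_j/w^1_k$. Choose $x\in X$ with $x_j/x_k$ strictly between these numbers, and with the other coordinates so small that $j$ is the strict favourite of agent $1$. Take $\pi$ with $\pi(1)=j$ and $\pi(2)=k$. For $i\ge2$, let $w^i$ be $x$ with coordinate $\pi(i)$ multiplied by $\theta\in(0,1)$. Then $x\in\Sp^+_\pi$. Exchanging the alternatives of agents $1$ and $2$ multiplies $\Phi$ by $w^1_kx_j/(\theta w^1_jx_k)$, which is less than $1$ for $\theta$ near $1$.
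\end{proof}

\subsection{Worked examples}
\begin{example}[One inconsistent agent]
Let $n=3$ in the incentive model. Agent $1$ has $\lam{1}{12}=\lam{1}{23}=\lam{1}{31}=1/2$, and the others are consistent, with $w^2=(3,4,4)$ and $w^3=(8,8,1)$. Write an assignment as the word $\pi(1)\pi(2)\pi(3)$. For $\sigma=213,\ 321,\ 132,\ 231,\ 312$, the values of $\Psi(123,\sigma)$ are
\[
2/3,\qquad1/4,\qquad1/8,\qquad1/16,\qquad1/3 .
\]
So $\Sp^+=\Sp^+_{123}$; it contains $(3,5,1)/9$. The Perron eigenvector and the row geometric means of $M_1$ both give $w^1=(1,1,1)$. With this vector the only minimizer of $\Phi$ is $213$, which has no weakly envy-free allocation.
\end{example}

\begin{example}[One curved boundary]\label{ex:curved}
Let all agents use $h_{13}=1/h_{31}=x_1^2/x_3$, and $h_{jk}=x_j/x_k$ for the other pairs. Conditions (H1) and (H2) are clear. Prescribing $R_j$ makes every coordinate an increasing function of $x_j$, and the coordinates add up to $1$, so (H3) holds.

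If $n\ge4$, then on the set $x_1=x_2=x_3$ we have $h_{12}=h_{23}=1$, while $h_{13}=x_1$ varies. The system is not transitive. Hence some centred profile has two nonempty strict components, and some centred profile has no weakly envy-free allocation.

If $n=3$, put $p=h_{21}$ and $q=h_{32}$. Then
\[
h_{31}=F(p,q):=pq(1+p+pq).
\]
This is strictly increasing in both variables, so the system is transitive and uniqueness holds for all profiles. A representation as in Theorem~\ref{thm:rigid}(c) would give $F(p,q)=\gamma(\alpha(p)+\beta(q))$ with $\gamma$ injective. The equalities
\[
F(1,10)=F(15/2,1)=120,\qquad F(1,63)=F(45,1)=4095
\]
would then imply $F(15/2,63)=F(45,10)$, which is the Thomsen condition. These two values are $227272.5$ and $223200$. So the hypothesis $n\ge4$ in Theorem~\ref{thm:rigid} cannot be dropped.
\end{example}

\section{Conclusions and future lines}\label{sec:concl}

With linear boundaries, reciprocity alone gives an exact description of the strictly envy-free allocations for any number of agents, and they form at most one convex interior region. Consistency is what provides the product score and the guarantee of a weak solution. Among separator systems, uniqueness for all profiles characterizes the linear model up to homeomorphism when $n\ge4$, while for $n=3$ it holds in a strictly larger class.

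Two questions remain open. The first is to classify the families of boundaries that give uniqueness when (H3) is dropped. The second is to characterize existence for all centred profiles when the agents use different systems, since Proposition~\ref{prop:existtrans} requires a shared one.

\end{document}
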